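# A Doubly Logarithmic Law for Knowledge Transfer across Related Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner should need less data per task as it meets more related tasks. We ask how many tasks this takes when they differ by unknown transformations from a known group. The learner must choose among $K$ candidate biases of VC dimension $d$, whose union has VC dimension $D$. Existing bounds charge $\log K$ for this choice. We show that the true charge is polynomial in $\log\log K$. With $n$ tasks of $m$ examples each, a learner attains excess error $O(\log\log K)\sqrt{(d+D/n)/m}$ on every task, old or new. This holds for every group, under arbitrary label noise, and even when each task is far too small to be learned alone. Some power of $\log\log K$ is necessary for all learners, whereas multitask empirical risk minimisation loses a power of $\log K$. For unrestricted $K$ and $n\le 2^D$, we also determine the minimax rate up to constants.

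## 1 Introduction

One aim of continual learning is a system that becomes more knowledgeable over time. Earlier tasks should help with new ones (forward transfer), and new tasks should improve earlier solutions (backward transfer). Benavides-Prado and Riddle (2022) study both effects for tasks related by a group of input transformations. Their learner selects a bias, which is an orbit of hypotheses under the group, and then fits each task inside that orbit. Its benefit appears once the number of tasks is sufficiently large, and their analysis leaves open how large that is.

Suppose there are $K$ orbits, each of VC dimension at most $d$, and that their union has VC dimension $D$. A natural target for the excess error is

$$\rho_n=\sqrt{\frac{d+D/n}{m}}.$$

At this rate each task pays for its own $d$ dimensions, and the cost of the whole class is shared among the $n$ tasks. The classical guarantee has $\ln K$ in place of $D$, and $\ln K$ can be arbitrarily larger than $D$.

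We reduce the dependence on $K$ exponentially, and show that the new dependence is of the right kind.

- The rate $\rho_n$ is attainable up to a factor $O(\log\log K)$, in both directions of transfer (Theorem 1 and Corollary 1).
- Every learner loses some power of $\log\log K$ (Theorem 4 and Corollary 2).
- The learner used in previous work loses a power of $\log K$ (Theorem 3), so the improvement requires a different algorithm.
- Without a bound on $K$, the minimax rate is $\min\{1,\rho_n+D/m\}$ for $n\le2^D$. Enough unlabelled inputs from a single task remove the last term (Theorem 5).

The new algorithm discards almost all candidate biases before it reads a label. Each of its rounds halves the logarithm of the number of candidates, even when every task has far fewer than $D$ inputs.

Our results rest on two assumptions: the tasks are related by a known group, and the learner may revisit stored samples. The transformations and the underlying distribution are unknown and arbitrary.

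Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 treat forward and backward transfer. Section 6 gives limits that apply to every continual learner, and Section 7 concludes.

## 2 Previous Research

Baxter (2000) bounded the error of bias learning through a generalised VC dimension $d_{\mathcal H}(n)$. Relatedness through transformations was developed by Ben-David, Gehrke and Schuller (2002), Ben-David and Schuller (2003), and Ben-David and Borbely (2008). In that line of work, $K$ orbits contribute a term $(\log K)/n$ to $d_{\mathcal H}(n)$. Benavides-Prado and Riddle (2022) carried the framework over to forward and backward transfer.

Aliakbarpour et al. (2024) showed that the VC dimension of a joint class characterises multitask learning when task distributions are arbitrary. Theorem 3 shows that such dimensions can greatly overstate the difficulty of group-related tasks. Other recent results concern different models. These include tasks that share an optimal classifier (Hanneke and Kpotufe, 2022; Hanneke and Xu, 2026), tasks that share a subspace (Cai, Chakraborty and Kpotufe, 2026), and transfer bounds based on divergences between pairs of tasks (Wang et al., 2026). We know of no earlier multitask bound that is doubly logarithmic in the number of biases.

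Several of our tools come from elsewhere. The closest idea is due to Moran, Shpilka, Wigderson and Yehudayoff (2015). They apply Haussler's packing bound recursively to obtain teaching sets and compression schemes of size $O(D2^D\log\log|\mathbb H|)$ for a single class. Our recursion has to work with small random samples, each seen through a different unknown transformation. Lemma 1 is a fractional form of the low crossing number constructions of Chazelle and Welzl (1989). Covers obtained by trying all labellings of a sample follow Hopkins et al. (2024). Appendix A uses offset symmetrisation as in Liang, Rakhlin and Sridharan (2015). Theorem 4 uses the idea of one additive secret share per forbidden configuration, from Ito, Saito and Nishizeki (1987).

## 3 Preliminaries and Definitions

Let $\mathcal X$ be countable, which avoids questions of measurability. Let $\mathcal F$ be a group of bijections of $\mathcal X$. The *orbit* of $g:\mathcal X\to\{0,1\}$ is $[g]=\{g\circ f:f\in\mathcal F\}$.

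Let $\mathbb H$ be a union of at most $K$ orbits, with $K\ge3$. Each orbit has VC dimension at most $d$, and $\mathbb H$ has VC dimension at most $D$, where $1\le d\le D$. Write $\mathrm{Er}^P(g)=P(g(x)\ne y)$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

**Definition 1.** Distributions $P_1,\dots,P_n$ on $\mathcal X\times\{0,1\}$ are *$\mathcal F$-related* if there are a distribution $P$ and $f_1,\dots,f_n\in\mathcal F$ such that $(f_i(x),y)\sim P$ when $(x,y)\sim P_i$. The learner knows $\mathcal F$ and $\mathbb H$, and receives independent samples $S_i\sim P_i^m$.

Let $\mu$ and $\mu_i$ be the input distributions of $P$ and $P_i$. Then

$$\mathrm{Er}^{P_i}(g\circ f_i)=\mathrm{Er}^P(g),\qquad \mu_i(g\circ f_i\ne g'\circ f_i)=\mu(g\ne g').\tag{1}$$

Hence the error of an orbit, $\mathrm{Er}(O)=\inf_{g\in O}\mathrm{Er}^{P_i}(g)$, does not depend on $i$. Neither does $\mathrm{opt}=\inf_{h\in\mathbb H}\mathrm{Er}^{P_i}(h)$. The *excess error* of an output $\hat h_i$ for task $i$ is $\mathbb E\,\mathrm{Er}^{P_i}(\hat h_i)-\mathrm{opt}$.

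**Definition 2.** The *two-step rule* selects an orbit $O\subseteq\mathbb H$ that minimises the sum, over the observed tasks, of the least training error attainable in $O$. It then fits each task by empirical risk minimisation (ERM) in $O$.

This is the rule analysed by Ben-David and Borbely (2008) and by Benavides-Prado and Riddle (2022).

A *list* is a nonempty finite set of orbits. For a list $\mathcal C$, put

$$\mathrm{dist}(g,\mathcal C)=\inf\{\mu(g\ne c):c\in O\in\mathcal C\}.$$

We use the following facts about a class $H$ of VC dimension at most $v$, where $v\ge1$.

- **(F1)** $H$ gives at most $(eb/v)^v$ labellings to $b\ge v$ points (Sauer, 1972).
- **(F2)** For every input distribution and $\tau\in(0,1]$, some subset of $H$ of size at most $(30/\tau)^v$ approximates each member of $H$ to within disagreement probability $\tau$ (Haussler, 1995).
- **(F3)** Fix $g\in H$ and draw $b\ge v$ independent inputs. Among the members of $H$ that agree with $g$ on them, the largest disagreement probability with $g$ has expectation at most $C(v/b)\ln(eb/v)$ (Blumer et al., 1989).
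- **(F4)** ERM on $b$ examples has expected error within $C\sqrt{v/b}$ of the best in $H$ (Talagrand, 1994).

We also use $\ln(ex)\le2\sqrt x$ for $x\ge1$.

## 4 Forward Knowledge Transfer across Related Tasks

By (1), an orbit that approximates the target on one task approximates it on all tasks. It would therefore suffice to cover $\mathbb H$ under a single $\mu_i$. However, a task with $m\ll D$ inputs is too small to supply such a cover. We instead guess a cover before each input is read, and use failed guesses to improve later ones. The guesses come from the following lemma.

**Lemma 1.** *Let $(h_\omega)_{\omega\in\Omega}$ be a finite family in $\mathbb H$, let $\pi$ be a distribution on $\Omega$, and let $\tau\in(0,1]$. There is a random map $\phi:\Omega\to\Omega$ with $|\phi(\Omega)|\le(30/\tau)^D$ such that, for $\omega\sim\pi$ independent of $\phi$,*

$$\Pr\big(h_{\phi(\omega)}(x)\ne h_\omega(x)\big)\le\tau\qquad\text{for every }x\in\mathcal X.$$

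*Proof.* One player chooses a map $\phi$ with the stated image size, and the other chooses $x$. The first pays $\pi\{\omega:h_{\phi(\omega)}(x)\ne h_\omega(x)\}$. The game is finite, since only the vector $(h_\omega(x))_\omega$ matters. Against any distribution on $x$, (F2) gives a map with expected payment at most $\tau$. The minimax theorem gives the claim. ∎

**Definition 3.** A *pruning round* receives a list $\mathcal C$ of orbits of $\mathbb H$, a level $\ell\ge1$, and $s$ tasks, numbered $1,\dots,s$. Each task supplies a sample of inputs called its *base*, and $b$ further independent inputs called *probes*. For each $O\in\mathcal C$, the base of task $i$ determines a nonempty set $R_i(O)\subseteq O$ of at most $Q$ representatives.

An *expert* $\omega$ consists of an orbit $O\in\mathcal C$ and a choice of $h_{\omega,i}\in R_i(O)$ for every $i$. All experts start with weight one. The probes are processed in order. For probe $x_{ij}$ of task $i$, the learner:

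1. Applies Lemma 1 to $(h_{\omega,i})_\omega$, with the current normalised weights and $\tau=e^{-2\ell}$, and draws a map $\phi_{ij}$.
2. Records the list $\mathcal C_{ij}$ of orbits of the experts in the image of $\phi_{ij}$.
3. Reads $x_{ij}$, and multiplies by $e^\ell$ the weight of every $\omega$ with $h_{\phi_{ij}(\omega),i}(x_{ij})\ne h_{\omega,i}(x_{ij})$.

Every recorded list satisfies

$$\ln|\mathcal C_{ij}|\le D(2\ell+\ln30)\le6D\ell.\tag{2}$$

**Lemma 2.** *Fix $g\in O\in\mathcal C$ and condition on the bases. Let $\delta_i=\min_{h\in R_i(O)}\mu_i(h\ne g\circ f_i)$. Then*

$$\frac1{sb}\sum_{i,j}\mathbb E\big(\mathrm{dist}(g,\mathcal C_{ij})-\delta_i\big)_+\le\frac{\ln|\mathcal C|}{sb\ell}+\frac{\ln Q}{b\ell}+e^{-\ell}.\tag{3}$$

*Proof.* Let $\omega^*$ be an expert with orbit $O$ whose representatives attain every $\delta_i$. Let $Z$ be the number of times its weight is multiplied.

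The initial total weight is at most $|\mathcal C|Q^s$. Given the past and the next probe, Lemma 1 shows that the total weight grows in expectation by a factor of at most $1+e^\ell\tau=1+e^{-\ell}$. The final weight of $\omega^*$ is $e^{\ell Z}$, so Jensen's inequality gives

$$\ell\,\mathbb EZ\le\ln\mathbb Ee^{\ell Z}\le\ln|\mathcal C|+s\ln Q+sb\,e^{-\ell}.$$

Put $\gamma_{ij}=\mu_i(h_{\phi_{ij}(\omega^*),i}\ne h_{\omega^*,i})$. The probe $x_{ij}$ has law $\mu_i$ and is independent of $\phi_{ij}$. Therefore $\mathbb EZ=\sum_{i,j}\mathbb E\gamma_{ij}$.

The function $h_{\phi_{ij}(\omega^*),i}\circ f_i^{-1}$ lies in an orbit of $\mathcal C_{ij}$. By (1) and the triangle inequality, it disagrees with $g$ on $\mu$-mass at most $\delta_i+\gamma_{ij}$. Thus the left side of (3) is at most $\mathbb EZ/(sb)$. ∎

A round can halve the logarithm of the list size by taking $\ell$ proportional to $\ln|\mathcal C|/D$. The first term of (3) is then $O(D/(sb))$, *however long the list is*. This is the source of the double logarithm.

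Labels are used only to choose among the surviving orbits. The next lemma, proved in Appendix A, does so without losing a logarithmic factor.

**Lemma 3.** *Let $v,V\ge1$ and $\Delta\ge0$. Suppose the learner has random lists $\mathcal C_0,\mathcal C_1,\dots$ of orbits of VC dimension at most $v$, not necessarily contained in $\mathbb H$. Suppose that, for all $k\ge0$ and $h\in\mathbb H$,*

$$\ln|\mathcal C_k|\le V(k+1),\qquad \mathbb E\,\mathrm{dist}(h,\mathcal C_k)\le2^{-k}+\Delta.$$

*Using finitely many of these lists, and $b$ labelled examples per task that are independent of them, it can select a listed orbit $\hat O$ with*

$$\mathbb E\,\mathrm{Er}(\hat O)\le\mathrm{opt}+C\Big(\Delta+\sqrt{(v+V/n)/b}\Big).$$

**Definition 4.** Let $\lambda\ge2$ and an integer $L\ge1$ satisfy $\ln K\le D\lambda^L$. Assume $n\ge L$ and $m\ge4d$. Take four disjoint parts of size $b=\lfloor m/4\rfloor$ from each sample, and form $L$ disjoint batches of $s=\lfloor n/L\rfloor$ tasks. The inputs of the first part are the base, and those of the second are the probes. Let $R_i(O)$ contain one member of $O$ for each labelling that $O$ gives to the base. In forward transfer the learner:

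1. Builds $\mathcal C_k$ by starting from all orbits of $\mathbb H$ and running $L$ pruning rounds. Round $r$ uses batch $r$ and level $\ell_r=(k+1)\lambda^{L-r}$. It passes on one recorded list, chosen uniformly at random.
2. Selects $\hat O$ by Lemma 3, using the third parts.
3. Fits the newest task by ERM in $\hat O$, using its fourth part.

**Theorem 1.** *For every $\mathcal F$, every $\mathbb H$ and all $\mathcal F$-related tasks, the learner of Definition 4 satisfies*

$$\mathbb E\,\mathrm{Er}(\hat O)-\mathrm{opt}\le C\left(\rho_n+\frac{Ld}{m}\ln\frac{em}{d}+\frac{\lambda L^2D}{nm}\right).\tag{4}$$

*The same bound holds for its excess error on the newest task.*

*Proof.* Fix $k$ and $h\in\mathbb H$, and let $\mathcal C^{(r)}$ be the list after round $r$. Put $\ell_0=(k+1)\lambda^L$. By (2) and the choice of $L$, we have $\ln|\mathcal C^{(r)}|\le6D\ell_r$ for $0\le r\le L$.

Condition on $\mathcal C^{(r-1)}$, which is independent of batch $r$. Let $g$ be any member of one of its orbits. By (F1) we may take $\ln Q=d\ln(eb/d)$, and by (F3) we have $\mathbb E\delta_i\le C(d/b)\ln(eb/d)$. Lemma 2 gives

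$$\mathbb E\,\mathrm{dist}(g,\mathcal C^{(r)})\le\beta_r:=\frac{Cd}{b}\ln\frac{eb}{d}+\frac{6\lambda D}{sb}+e^{-\ell_r}.$$

Also $\mathrm{dist}(h,\mathcal C^{(r)})\le\mu(h\ne g)+\mathrm{dist}(g,\mathcal C^{(r)})$. Take the conditional expectation, then the infimum over $g$, and then average over $\mathcal C^{(r-1)}$. This yields

$$\mathbb E\,\mathrm{dist}(h,\mathcal C^{(r)})\le\mathbb E\,\mathrm{dist}(h,\mathcal C^{(r-1)})+\beta_r.$$

The initial distance is zero, and $\sum_re^{-\ell_r}\le\sum_{j\ge1}e^{-(k+1)j}\le2^{-k}$. Since $s\ge n/(2L)$ and $b\ge m/8$,

$$\mathbb E\,\mathrm{dist}(h,\mathcal C_k)\le2^{-k}+C\left(\frac{Ld}{m}\ln\frac{em}{d}+\frac{\lambda L^2D}{nm}\right).$$

Lemma 3 with $v=d$ and $V=6D$ proves (4). The fourth part is independent of $\hat O$, so by (F4) the last step adds at most $C\sqrt{d/m}$. ∎

The leading term of (4) does not involve $K$. With $\lambda=2$ we may take $L=\lceil\log_2\ln K\rceil$. If inputs have $B$ bits, Sauer's lemma gives $\ln K\le D(B+1)$, so $L=\lceil\log_2(B+1)\rceil$ suffices for every class and every group. Alternatively, $L$ may be held constant. Then excess error $\epsilon$ is reached once $n\ge L$ and

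$$m\gtrsim d/\epsilon^2,\qquad nm\gtrsim D/\epsilon^2+D(\ln K)^{1/L}/\epsilon,$$

with constants depending only on $L$.

When $\lambda=2$, Theorem 1 asks $m$ to grow slowly with $K$. We next remove this requirement. Say that an orbit $O$ has a *proper compression scheme of size* $\kappa\ge1$ if there is a reconstruction map with the following properties. It sends at most $\kappa$ labelled points and $\kappa$ bits to a member of $O$. Every finite sample labelled by a member of $O$ has a subset and a bit string whose reconstruction is consistent with the whole sample.

**Theorem 2.** *Suppose every orbit of $\mathbb H$ has a proper compression scheme of size $\kappa$. Let $L=\lceil\log_2\ln K\rceil$ and $\epsilon\in(0,1)$. Excess error $\epsilon$ is attainable on the newest task whenever*

$$m\ge C(\kappa+d/\epsilon^2),\qquad n\ge D\,(2dL/\epsilon)^{C\kappa}.$$

*Proof.* Modify Definition 4 to use bases of $\kappa$ inputs and one probe per task. Let $R_i(O)$ consist of all reconstructions from labelled subsets of the base, so $Q=6^\kappa$. Put $\eta=\epsilon/(C_1L)$ for a large absolute constant $C_1$.

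Fix $g\in O$, and call task $i$ *good* if $\delta_i\le\eta$. Consider $t=\kappa+\lceil Cd/\eta^2\rceil$ independent inputs from $\mu_i$. By (F3) and Markov's inequality, with probability at least $1/2$ every member of $O$ that agrees with $g\circ f_i$ on them is $\eta$-close to it. On this event, the compression property shows that some $\kappa$ of these inputs form a good base. By symmetry and the union bound, each task is good with probability at least

$$p=\tfrac12\binom t\kappa^{-1}\ge(2dL/\epsilon)^{-C\kappa}.$$

Set $\ell_*=\lceil3\kappa/(p\eta)\rceil$, $s=D\ell_*$ and $\ell_r=2^{L-r}\ell_*$. Let each round pass on the union of its $s$ recorded lists. By (2), $\ln|\mathcal C^{(r)}|\le7D\ell_r$, and this also holds for $r=0$. The right side of (3) is therefore at most $(14+3\kappa)/\ell_*\le6p\eta$.

By Chernoff's bound, a batch has fewer than $ps/2$ good tasks with probability at most $e^{-ps/8}\le3\eta$. Otherwise, averaging over its good tasks and applying (3) bounds the conditional expectation of $\mathrm{dist}(g,\mathcal C^{(r)})$ by $\eta+(2/p)\cdot6p\eta$. Each round thus adds at most $16\eta$ to the expected distance.

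Apply Lemma 3 to the third parts, with every $\mathcal C_k$ equal to the final list, $V=7D\ell_*$ and $\Delta=16L\eta$. The assumption on $n$ gives $n\ge7LD\ell_*$, so there are enough tasks for the batches and $V/n\le1$. Together with (F4), the excess error is at most $C(L\eta+\sqrt{d/m})\le\epsilon$. ∎

Chernikov (2026) shows that every class of VC dimension $d$ on a finite domain has a proper compression scheme of size bounded in terms of $d$. On finite domains, Theorem 2 therefore uses a task size independent of both $D$ and $K$, and a number of tasks polynomial in $\log\log K$. None of our numbered statements depends on that result.

## 5 Backward Knowledge Transfer across Related Tasks

The error of an orbit is the same on all tasks. A bias learned late in the stream is therefore equally useful for a task seen at its start.

**Definition 5.** In backward transfer at time $n$, the learner computes $\hat O$ as in Section 4. It then refits each earlier task by ERM in $\hat O$, using the fourth part of that task's sample.

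**Corollary 1.** *The guarantees of Theorems 1 and 2 hold on every task $i\le n$. Moreover, for all $n$ and $m$, some learner has excess error at most*

$$C\,\lceil\log_2\ln K\rceil\,\rho_n$$

*on every task.*

*Proof.* All fourth parts are independent of $\hat O$, so (F4) gives the first claim. For the second, let $L=\lceil\log_2\ln K\rceil$. If $m<4d$ or $L\rho_n>1$, the bound is trivial. If $n<L$, separate ERM on each task gives $C\sqrt{D/m}\le C\sqrt L\,\rho_n$. Otherwise (4) with $\lambda=2$ is at most $C(\rho_n+L\rho_n+L^2\rho_n^2)\le CL\rho_n$. ∎

The two-step rule has no such guarantee. In the next two constructions we identify a hypothesis with the set on which it equals one, and use two observations.

- If a hypothesis is the graph of a partial function from a set $I$ to an abelian group $G$, its distinct $G$-translates are disjoint. Its orbit therefore has VC dimension at most one.
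- If any $t$ distinct points lie together in at most one hypothesis, the class has VC dimension at most $t$.

**Theorem 3.** *For every $n\ge1$ and $m\ge8$ there is an instance on a finite domain, with $d=1$, $D=m+1$ and $\ln K\le Cnm\ln(2nm)$, on which the orbit selected by the two-step rule has expected error at least $\mathrm{opt}+1/4$. This holds however ties are broken.*

*Proof.* Let $|I|=M=8(nm)^2$. Let $\mathcal J$ be the set of tuples $J=(J_1,\dots,J_n)$ of disjoint subsets of $I$, each of size at most $m$. Let $G=\mathbb Z_{n+1}^{\mathcal J}$, with unit vectors $e_J$, act on $\mathcal X=I\times G$ by translating the second coordinate. Let $\mathbb H$ consist of all translates of

$$h^*=I\times\{0\}\qquad\text{and}\qquad h_J=\bigcup_{i=1}^nJ_i\times\{ie_J\}\quad(J\in\mathcal J).$$

We may take $d=1$ and $K=1+(M+1)^{nm}$.

Consider $m+1$ points of one hypothesis. If their second coordinates all agree, the hypothesis is a translate of $h^*$. Otherwise two of these coordinates differ by a nonzero multiple of some $e_J$, which identifies $J$. In both cases the translate is unique, so the VC dimension is at most $m+1$.

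Let every task have uniform inputs on $I\times\{0\}$, with independent labels equal to one with probability $3/4$. Then $\mathrm{opt}=1/4$, which is the Bayes error. With probability at least $1-1/16-1/8$, all inputs are distinct and task 1 contains both labels.

On that event $[h^*]$ has positive training error. On the other hand, $[h_J]$ has training error zero when $J_i$ is the set of positively labelled indices of task $i$. The rule therefore selects some $[h_{J'}]$. Every member of that orbit contains at most $m$ points of the support, so its error is at least $3/4-m/M$. The expected excess is at least $(13/16)(7/16)>1/4$. ∎

For $n=m$, Theorem 1 gives excess error $O(m^{-1/2})$ on this instance. Note also that every labelling of $n$ disjoint $m$-point subsets of $I\times\{0\}$ is realised within one orbit. In Baxter's terms, $d_{\mathcal H}(n)\ge m$. Error bounds expressed through $d_{\mathcal H}(n)$ are thus vacuous here, although transfer succeeds.

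## 6 Continual Learning of Related Tasks using Knowledge Transfer

We now show that no continual learner avoids the double logarithm. The lower bounds allow randomisation, arbitrary output functions and unlimited memory.

**Theorem 4.** *For all $n,m\ge1$ there are a finite abelian group and a class on a finite domain, with $d=1$, $D=m+2$ and*

$$\ln\ln K\le Cnm\ln(2nm),$$

*that have the following property. For every learner and every $i\le n$, there are related tasks with $\mathrm{opt}=0$ on which the learner's expected error on task $i$ is at least $1/4$.*

*Proof.* We give the construction for any $D\ge2$, since it is used again in Appendix B. Let $|I|=M=2(nD)^2$, and let $\mathbb K$ be the field with $2^M$ elements. Identify its additive group with $\{0,1\}^I$. Separately, fix an injection of $I$ into $\mathbb K$, so that indices can be used as scalars.

Let $\Sigma$ be the set of maps $\sigma:I\to I$ that move at most $nD$ indices and whose fibres have size at most $D-1$. The group $G=\mathbb K^\Sigma$ acts on $\mathcal X=I\times G$ by translation. For $v\in G$, define

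$$a_v(j)=\big(\sigma(j)\,v_\sigma\big)_{\sigma\in\Sigma},\qquad y_v=\sum_{\sigma\in\Sigma}v_\sigma\in\{0,1\}^I,$$

$$h_v=\{(j,a_v(j)):y_v(j)=1\}.$$

Let $\mathbb H$ consist of all translates of all $h_v$. Each orbit has VC dimension at most one. We may take $K=2^{M|\Sigma|}$, and $|\Sigma|\le(M^2+1)^{nD}$. Hence $\ln\ln K\le CnD\ln(nD)$.

Suppose that $D$ distinct points $(j,z_j)$ lie in a translate of $h_v$. Their indices are distinct. For each $\sigma$, two of these indices satisfy $\sigma(j)\ne\sigma(j')$, and then

$$v_\sigma=\frac{(z_j)_\sigma-(z_{j'})_\sigma}{\sigma(j)-\sigma(j')}.$$

The points thus determine $v$, and then the translate. So the VC dimension is at most $D$.

Choose $v,g_1,\dots,g_n$ independently and uniformly from $G$. Task $t$ draws a uniform $j\in I$ and returns the input $(j,a_v(j)+g_t)$ with label $y_v(j)$. These tasks are related, and $\mathrm{opt}=0$.

Suppose each task has at most $D-2$ training inputs, and draw a test index $j^*$ for task $i$. All indices are distinct with probability at least $3/4$. Condition on such indices.

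Let $J_t$ be the set of indices of task $t$, with $j^*$ included in $J_i$. Choose $j_t\in J_t$ whenever $J_t$ is nonempty. The map $\sigma$ that sends each $J_t$ to $j_t$ and fixes all other indices belongs to $\Sigma$. Let $w\in\mathbb K$ be the unit vector at $j^*$, and make the substitutions

$$v_\sigma\mapsto v_\sigma+w,\qquad (g_t)_\sigma\mapsto(g_t)_\sigma-j_tw\quad\text{for each nonempty }J_t.$$

This is a measure-preserving involution. It leaves every training input, every training label and the test input unchanged, and it flips the test label. The conditional probability of error is therefore $1/2$. Averaging gives error at least $3/8$, so some choice of $v,g_1,\dots,g_n$ has at least this error. Take $D=m+2$. ∎

Let $\Lambda(K)$ be the infimum of the factors $\Lambda$ such that excess error $\Lambda\rho_n$ is attainable on every task. Here $d$, $D$, $n$, $m$, the group and the class are arbitrary, subject to there being at most $K$ orbits.

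**Corollary 2.** *For all sufficiently large $K$,*

$$\frac1C\left(\frac{\ln\ln K}{\ln\ln\ln K}\right)^{1/4}\le\Lambda(K)\le C\ln\ln K.$$

*The corresponding factor for the two-step rule is at least $C^{-1}(\ln K/\ln\ln K)^{1/4}$.*

*Proof.* The upper bound is Corollary 1. In Theorems 3 and 4 take $n=m$, so that $\rho_n\le2/\sqrt m$. Then choose the largest $m$ allowed by $K$. ∎

The same comparison can be made in numbers of tasks. Take finite domains, and fix $d$, $\epsilon<1/4$, a sufficiently large $m$, and $D\ge m+2$. Theorems 2 and 4, together with Chernikov's result, show that the worst-case number of tasks needed is $(\log\log K)^{\Theta(1)}$. By Theorem 3, the two-step rule can fail with order $\log K/\log\log K$ tasks.

Finally, we drop the bound on $K$. Suppose each task supplies $u\ge m$ inputs, of which $m$ are labelled. Let $\mathcal R$ be the minimax excess error on a given task, in the worst case over groups and classes with parameters $d$ and $D$.

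**Theorem 5.** *If $n\le2^D$, then, up to absolute constants,*

$$\mathcal R\asymp\min\left\{1,\ \sqrt{\frac dm}+\sqrt{\frac D{nm}}+\frac Du\right\}.$$

*The upper bound holds for every $n$, and it needs the additional inputs from only one task.*

The proof is in Appendix B. In the fully supervised case $u=m$, excess error $\epsilon$ needs order $(d+D/n)/\epsilon^2+D/\epsilon$ examples per task in this range. The second cost is not shared among tasks, but unlabelled inputs from any one task can pay it.

Theorem 5 also measures the value of backward transfer. With $u=m$, task $t$ has rate $\rho_t+D/m$ on arrival and $\rho_n+D/m$ after refitting. Since $\frac1n\sum_{t\le n}\rho_t\le3\rho_n$, refitting improves the average rate by at most a constant factor. For the first task the improvement can be by an arbitrarily large factor.

## 7 Discussion and Conclusion

For group-related tasks, the worst-case price of choosing among $K$ biases is a power of $\log\log K$. The established learning rule pays a power of $\log K$. That rule only seeks a bias that fits every training set. Pruning also uses the fact that an approximation found on any one task is valid on all of them.

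Several questions remain. The exponent in Corollary 2 lies between $1/4$ and $1$, and we have not determined it. Theorem 5 has a matching lower bound only for $n\le2^D$. Our results concern sample size, and the pruning procedure is not computationally efficient. It would be useful to have an efficient version for structured classes, and a version for tasks that are only approximately related.

## Appendix A

*Proof of Lemma 3.* We use Massart's finite class bound, Dudley's entropy integral and the bounded differences inequality (see Boucheron, Lugosi and Massart, 2013).

Put $\alpha=\sqrt{(v+V/n)/b}$. We may assume $\alpha\le1$, so $b\ge v$. Let $N=nb$ and $J=\lfloor\log_2(1/\alpha)\rfloor$. Note that $N\alpha^2=nv+V\ge1$.

A *configuration* $c$ consists of orbits $O_k\in\mathcal C_k$ and hypotheses $c_{k,i}\in O_k$, for $0\le k\le J$ and $i\le n$. On an example $(x,y)$ of task $i$, define

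$$\mathrm{err}_c=\mathbf 1[c_{J,i}(x)\ne y],\qquad \mathrm{pen}_c=\sum_{k<J}2^{k/2}\,\mathbf 1[c_{k,i}(x)\ne c_{J,i}(x)].$$

Let $\hat{\mathsf P}$ denote the average over the $N$ examples, and $\mathsf P$ its population version. The learner finds $\hat c$ minimising $\hat{\mathsf P}(\mathrm{err}_c+\alpha\,\mathrm{pen}_c)$, an objective that takes finitely many values. It returns the orbit $O_J$ of $\hat c$. We claim that, conditionally on the lists,

$$\mathbb E\sup_c\big[\mathsf P\,\mathrm{err}_c-\hat{\mathsf P}(\mathrm{err}_c+\alpha\,\mathrm{pen}_c)\big]\le C\alpha.\tag{5}$$

Let $\hat{\mathsf P}'$ be the average over an independent copy of the sample. By Jensen's inequality, the left side of (5) is at most

$$\mathbb E\sup_c\Big[(\hat{\mathsf P}'-\hat{\mathsf P})\big(\mathrm{err}_c+\tfrac\alpha2\mathrm{pen}_c\big)-\tfrac\alpha2(\hat{\mathsf P}'+\hat{\mathsf P})\,\mathrm{pen}_c\Big].$$

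The last term is unchanged when an example is exchanged with its copy. Write $\mathsf R$ for the sample average weighted by independent uniform signs. Symmetrisation bounds the display by

$$\alpha\,\mathbb E\sup_c\mathsf R\,\mathrm{pen}_c+2\,\mathbb E\sup_c\big[\mathsf R\,\mathrm{err}_c-\tfrac\alpha2\hat{\mathsf P}\,\mathrm{pen}_c\big].\tag{6}$$

We bound both terms for a fixed sample.

For each $k$, (F1) bounds the number of joint patterns of $(c_{k,i},c_{J,i})_{i\le n}$ on the sample by

$$\exp\big(2V(J+1)+2nv\ln(eb/v)\big)\le e^{CN\alpha}.$$

By Massart's bound, the class of $k$th indicators in $\mathrm{pen}_c$ has Rademacher average at most $C\sqrt\alpha$. Since $\sum_{k<J}2^{k/2}\le C\alpha^{-1/2}$, the first term of (6) is at most $C\alpha$.

For an integer $q\ge1$, let $Z_q$ be the supremum of $\mathsf R\,\mathrm{err}_c$ over configurations with $\hat{\mathsf P}\,\mathrm{pen}_c\le q$. Omit any $q$ for which there are none. Given $r\in(0,1]$, let $k=\min\{J,\lceil2\log_2(2q/r)\rceil\}$. For these configurations, levels $k$ and $J$ disagree on at most a fraction $r/2$ of the sample.

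Apply (F2) at scale $r/2$ to each orbit of $\mathcal C_k$ on each task. It follows that these functions $\mathrm{err}_c$ have an empirical $L_1$ cover of radius $r$ whose log-size is at most

$$V(k+1)+nv\ln(60/r)\le CN\alpha^2\ln(eq/r).$$

For binary functions, $L_2$ distance is the square root of $L_1$ distance. Dudley's integral therefore gives $\mathbb EZ_q\le C\alpha\sqrt{\ln(eq)}$. The bounded differences inequality gives $\Pr(Z_q>\mathbb EZ_q+\alpha t)\le e^{-t^2/2}$ for $t>0$. So the second term of (6) is at most

$$2\sum_{q\ge1}\mathbb E\big(Z_q-\alpha(q-1)/2\big)_+\le C\alpha.$$

This proves (5).

Now fix $h\in\mathbb H$. Choose $c_k^*$ in an orbit of $\mathcal C_k$ with $\mu(c_k^*\ne h)\le\mathrm{dist}(h,\mathcal C_k)+2^{-k}$. The configuration $c^*_{k,i}=c_k^*\circ f_i$ is independent of the labelled sample. By (1) and $2^{-J}\le2\alpha$,

$$\mathbb E\,\mathsf P\,\mathrm{err}_{c^*}\le\mathrm{Er}^P(h)+4\alpha+\Delta,$$

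$$\mathbb E\,\mathsf P\,\mathrm{pen}_{c^*}\le\sum_{k<J}2^{k/2}(4\cdot2^{-k}+2\Delta)\le C(1+\Delta\alpha^{-1/2}).$$

By (5) and the minimality of $\hat c$, we obtain $\mathbb E\,\mathsf P\,\mathrm{err}_{\hat c}\le\mathrm{Er}^P(h)+C(\alpha+\Delta)$. The error of an orbit is the same on every task, so $\mathrm{Er}(\hat O)\le\mathsf P\,\mathrm{err}_{\hat c}$. Take the infimum over $h$. ∎

## Appendix B

*Proof of Theorem 5.* For the upper bound we use the following theorem of Aden-Ali et al. (2024). Run a fixed consistent learner for $\mathbb H$ on three independent samples of size $w$, labelled by $h\in\mathbb H$. The majority of the three outputs has expected error at most $C_0D/w$, where $C_0$ is an absolute constant that we take to be an integer.

We may assume $m\ge6d$. Reserve two parts of size $\lfloor m/4\rfloor$ from each labelled sample. At least $u/2$ inputs of the designated task remain. Take three disjoint blocks of these, each of size $w=\min\{C_0D2^k,\lfloor u/6\rfloor\}$. For every labelling of their union by $\mathbb H$, form the majority described above. Let $\mathcal C_k$ be the list of orbits of these majorities.

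By (F1), $\ln|\mathcal C_k|\le D\ln(3eC_02^k)\le CD(k+1)$. By (1) and the cited theorem, $\mathbb E\,\mathrm{dist}(h,\mathcal C_k)\le2^{-k}+CD/u$ for each $h\in\mathbb H$. The orbit of a majority gives at most $(et/d)^{3d}$ labellings to $t\ge d$ points, so its VC dimension is at most $Cd$. Apply Lemma 3 to one reserved part and (F4) to the other. The excess error is at most $C(\rho_n+D/u)$.

For the lower bound it suffices to treat the three terms separately. The first two use a standard consequence of Assouad's lemma (see Devroye and Lugosi, 1995). Let inputs be uniform on $v$ points, and let the label probabilities be $1/2\pm\gamma$ with independent uniform signs, where $\gamma=C^{-1}\min\{1,\sqrt{v/N}\}$. Then any learner with $N$ labelled examples has average excess error at least $\gamma/C$. The input distribution is known, so unlabelled inputs do not help.

*The term $\sqrt{D/(nm)}$.* Take the trivial group and all functions on $D$ points. Apply the standard bound with $v=D$ and $N=nm$.

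*The term $\sqrt{d/m}$.* Let $\{0,1\}^d$ act on $\{1,\dots,d\}\times\{0,1\}$ by $f_\theta(j,z)=(j,z\oplus\theta_j)$, and let $\mathbb H$ be the orbit of $h(j,z)=z$. Under $P$, let inputs be uniform and let $y=z$ with probability $1/2+\gamma$. Choose the task transformations independently and uniformly. The other tasks are then independent of task $i$. After $y$ is replaced by $y\oplus z$, task $i$ is the standard problem with $v=d$ and $N=m$.

*The term $D/u$.* For $D=1$ this is dominated by $\sqrt{d/m}$. For $D\ge2$, use the construction in Theorem 4 with one added point $*$, which is fixed by the group and labelled zero by every hypothesis. Each task returns $*$ with probability $1-p$ and otherwise behaves as before, where

$$p=\min\left\{1,\frac{D-1}{16eu}\right\}.$$

The probability that some task has at least $D-1$ training inputs other than $*$ is at most

$$n\left(\frac{eup}{D-1}\right)^{D-1}\le2^D\,16^{1-D}\le\frac14.$$

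Outside that event, and when the test input is not $*$, the proof of Theorem 4 gives conditional error at least $3/8$. The expected error is therefore at least $9p/32$, while $\mathrm{opt}=0$. ∎
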